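# A deflected conjugate gradient algorithm with descent and conjugacy conditions for nonconvex optimization in three or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei's DESCON direction is determined by two equations, a sufficient descent condition and the Dai–Liao conjugacy condition. His convergence theorem for general functions truncates this direction, which breaks conjugacy. We show that truncation is unnecessary with $n\ge 3$ variables. When the direction points too steeply back towards the starting point, we add a vector that leaves both equations unchanged. If the initial level set is bounded and the gradient is Lipschitz continuous, then $\liminf\|g_k\|=0$ for every sequence of standard Wolfe steps. The descent equation always holds, and the conjugacy equation holds whenever the two are consistent. With a modified Wolfe line search, which admits exact steps, both hold at every iteration and $\|g_k\|<\varepsilon$ is reached in $O(\varepsilon^{-4})$ iterations. A further decrease test, which can always be met before termination, gives $O(\varepsilon^{-3})$. An example of Powell's type shows that no rule for the directions has the same convergence guarantee when $n=2$, or when the directions stay in the span of the gradients.

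**Keywords:** Conjugate gradient, conjugacy condition, descent condition, Wolfe line search, nonconvex optimization, iteration complexity.

**AMS subject classifications:** 65K05, 90C26, 90C30

## 1. Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

with $f$ continuously differentiable and bounded below. Conjugate gradient methods use the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.2}$$

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A steplength $\alpha>0$ satisfies the standard Wolfe conditions [16] if

$$f(x_k+\alpha d_k)\le f(x_k)+\rho\alpha g_k^Td_k, \tag{1.3}$$

$$\nabla f(x_k+\alpha d_k)^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

Throughout, $0<\rho\le 1/2$ and $\rho<\sigma<1$.

For fixed $w>0$ and $v\ge0$, Andrei [1] chooses $d_{k+1}$ in the span of $g_{k+1}$ and $s_k$ so that

$$g_{k+1}^Td_{k+1}=-w\|g_{k+1}\|^2, \tag{1.5}$$

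$$y_k^Td_{k+1}=-v\,s_k^Tg_{k+1}. \tag{1.6}$$

Equation (1.5) is the descent condition. Equation (1.6) is the conjugacy condition of Dai and Liao [4], which for $v=0$ is that of Hestenes and Stiefel [9].

The main theorem for general functions, [1, Theorem 3.3], asserts $\liminf\|g_k\|=0$ under the strong Wolfe line search. It concerns a truncated direction, in which the term $y_k^Tg_{k+1}/y_k^Ts_k$ in the coefficient of $s_k$ is replaced by its positive part. Condition (1.6) fails whenever this changes the direction. The lemmas behind the theorem also assume that the computed coefficients are bounded and that $\alpha_k$ is bounded away from zero.

There is a known obstacle to keeping (1.6). Powell [13] showed that conjugate directions can cycle away from stationary points, and Dai [3] treated such cycles under Wolfe line searches. For arbitrary Wolfe constants, Diao [5] recently constructed a function of two variables, with unbounded level sets, that defeats a whole class of methods defined by descent and conjugacy.

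The usual remedies relax conjugacy. Gilbert and Nocedal [7], Dai and Liao [4], and Hager and Zhang [8] truncate the conjugate gradient parameter. Dong et al. [6] use an extended Dai–Liao condition and a modified secant equation. Restarts can give the $O(\varepsilon^{-2})$ bound of steepest descent [2], but they discard (1.6). We know of no published method that keeps (1.5) and (1.6) and converges on nonconvex functions for arbitrary Wolfe steps.

This paper gives such a method for $n\ge3$. Two linear equations leave at least $n-2$ degrees of freedom in $d_{k+1}$, and we use this freedom to steer the iterates away from $x_0$. Assuming only a bounded level set and a Lipschitz gradient, Theorem 3.2 improves [1, Theorem 3.3] in three ways:

- Conjugacy is kept whenever it is consistent with (1.5).
- Standard Wolfe steps replace strong Wolfe steps.
- No bounds on the coefficients or steplengths are assumed.

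Under a modified Wolfe line search the two equations are always consistent, and Theorem 3.3 gives explicit iteration bounds.

Three earlier ideas enter the construction. Short steps improve a direction of Hestenes–Stiefel or Polak–Ribière type; this is due to Powell [12] and underlies Property (∗) of [7]. Linear conjugate gradient iterates move steadily away from the starting point [9, 15]. Finally, a player who may choose the sign of each move can increase a squared distance by the squared length of the move, as in the games of Spencer [14] and Kohn and Serfaty [10]. What is new here is the correction within the null space of (1.5)–(1.6), together with the proof that short steps make up for its effect on the descent angle.

Section 2 defines the direction and the line search, and Section 3 proves convergence. Section 4 states the algorithm. Section 5 shows why two variables, or directions in the span of the gradients, do not suffice.

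## 2. Deflected directions with descent and conjugacy conditions

Set $d_0=-wg_0$. The iteration stops at a zero gradient, so gradients appearing in denominators are nonzero. We use the notation

$$\ell_k=\|s_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad r_k=x_k-x_0,\qquad R_k=\|r_k\|,\qquad m_k=r_k^Tu_k,$$

$$c_k=\frac{|g_k^Tu_k|}{\|g_k\|},\qquad a_k=\frac{|g_{k+1}^Tu_k|}{\|g_{k+1}\|},\qquad \pi_k=\max\{c_k,a_k\}\le1 .$$

Thus $c_0=1$, and (1.5) gives $c_k=w\|g_k\|/\|d_k\|>0$.

**The basic direction.** Let $P_k$ be the orthogonal projector onto $g_{k+1}^\perp$. The determinant used in [1] is

$$\bar\Delta_k=(y_k^Tg_{k+1})(s_k^Tg_{k+1})-\|g_{k+1}\|^2y_k^Ts_k=-\|g_{k+1}\|^2\,y_k^TP_ks_k .$$

If $\bar\Delta_k\neq0$, the unique solution of (1.5)–(1.6) in the span of $g_{k+1}$ and $s_k$ is

$$\bar d_{k+1}=-wg_{k+1}+\beta_kP_ks_k,\qquad \beta_k=\frac{w\,y_k^Tg_{k+1}-v\,s_k^Tg_{k+1}}{y_k^TP_ks_k}. \tag{2.1}$$

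This is the untruncated DESCON direction.

If $\bar\Delta_k=0$ and $P_ky_k\ne0$, we replace $P_ks_k$ by $P_ky_k$ in both places in (2.1). The result again solves (1.5)–(1.6).

If $P_ky_k=0$, we set $\bar d_{k+1}=-wg_{k+1}$. In this case $y_k$ is a multiple of $g_{k+1}$, so (1.5) determines $y_k^Td_{k+1}$. Either $\bar d_{k+1}$ solves both equations or no vector does.

**The deflection.** Fix $K\ge2$ and define

$$\Phi_k(d)=r_{k+1}^Td+\tfrac14\ell_k\|d\|+KwR_{k+1}\|g_{k+1}\| . \tag{2.2}$$

If $\Phi_k(\bar d_{k+1})\ge0$, we take $d_{k+1}=\bar d_{k+1}$. Otherwise we call the index $k$ *deflected*. We then choose any $z_k\ne0$ with

$$g_{k+1}^Tz_k=y_k^Tz_k=0,\qquad r_{k+1}^Tz_k\ge0, \tag{2.3}$$

and set

$$d_{k+1}=\bar d_{k+1}+\gamma_kz_k,\quad\text{where }\gamma_k>0\text{ and }\Phi_k(d_{k+1})=0. \tag{2.4}$$

**Proposition 2.1.** *Let $n\ge3$. Then $d_{k+1}$ is well defined and satisfies (1.5). It satisfies (1.6) whenever (1.5) and (1.6) have a common solution, in particular whenever $g_k$ and $g_{k+1}$ are linearly independent. Moreover,*

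$$m_{k+1}\ge-\tfrac14\ell_k-KR_{k+1}c_{k+1}, \tag{2.5}$$

*with equality if $k$ is deflected.*

**Proof.** Since $n\ge 3$, the equations in (2.3) have a nonzero solution, and its sign can be chosen to meet the inequality. For a deflected index, the function $\gamma\mapsto\Phi_k(\bar d_{k+1}+\gamma z_k)$ is convex, is negative at $0$, and tends to $+\infty$ as $\gamma\to+\infty$. It therefore has exactly one positive root. Adding $\gamma_kz_k$ does not change the left side of (1.5) or (1.6). Dividing $\Phi_k(d_{k+1})\ge0$ by $\|d_{k+1}\|$ gives (2.5). ■

**The line search.** We call $\alpha_k$ *admissible* if it satisfies (1.4) and

$$f(x_{k+1})\le f(x_k+\bar\alpha_kd_k)\quad\text{for some }\bar\alpha_k\text{ satisfying (1.3) and (1.4)}. \tag{2.6}$$

Every standard Wolfe step is admissible. We call a step *regular* if

$$(y_k^Tg_{k+1})(s_k^Tg_{k+1})\le\tfrac12\|g_{k+1}\|^2\,y_k^Ts_k . \tag{2.7}$$

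A *modified Wolfe step* is an admissible regular step that also satisfies

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k| . \tag{2.8}$$

Condition (2.7) is equivalent to $y_k^TP_ks_k\ge\frac12y_k^Ts_k$, and it takes the place of the variable Wolfe parameter of [1]. Since (1.4) gives $y_k^Ts_k>0$, every modified Wolfe step has $\bar\Delta_k<0$. Both (1.5) and (1.6) then hold.

For a tolerance $\varepsilon>0$ we shall also consider the decrease test

$$f(x_k)-f(x_{k+1})\ge\rho\,\varepsilon\,\pi_k\ell_k . \tag{2.9}$$

If $\|g_k\|\ge\varepsilon$ and $\|g_{k+1}\|\ge\varepsilon$, this test follows from the strong Wolfe conditions (1.3) and (2.8).

**Proposition 2.2.** *Let $g_k^Td_k<0$, and suppose that $\{x:f(x)\le f(x_k)\}$ is bounded.*

*(a) The first stationary point of $f$ along the search ray, and every global minimizer along it, give modified Wolfe steps.*

*(b) If $\|g_k\|\ge\varepsilon$, there is an admissible step that either gives $\|g_{k+1}\|<\varepsilon$ or is a modified Wolfe step satisfying (2.9).*

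**Proof.** Put $\psi(t)=f(x_k+tu_k)$, so that $\psi'(0)=-c_k\|g_k\|$. By boundedness, the points in (a) exist. Let $t_1$ be the first $t>0$ with $\psi'(t)=\sigma\psi'(0)$. It gives a standard Wolfe step, because $\psi'\le\rho\psi'(0)$ on $[0,t_1]$. The points in (a) have function value at most $\psi(t_1)$ and satisfy $s_k^Tg_{k+1}=0$. This proves (a).

For (b), let $\ell_k$ be the first $t>0$ with $\psi'(t)=-\rho\varepsilon c_k$. Then $\ell_k>t_1$ and $\psi'\le-\rho\varepsilon c_k$ on $[0,\ell_k]$. The step is therefore admissible, satisfies (2.8), and reduces $f$ by at least $\rho\varepsilon c_k\ell_k$.

Suppose that $\|g_{k+1}\|\ge\varepsilon$. Then $a_k\le c_k$, so (2.9) holds. Furthermore,

$$s_k^Tg_{k+1}=-\rho\varepsilon c_k\ell_k,\qquad y_k^Ts_k=c_k\ell_k(\|g_k\|-\rho\varepsilon),\qquad -y_k^Tg_{k+1}\le\|g_{k+1}\|(\|g_k\|-\rho\varepsilon).$$

Hence the left side of (2.7) is at most $\rho\varepsilon\|g_{k+1}\|\,y_k^Ts_k$. Since $\rho\le1/2$, (2.7) follows. ■

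**Proposition 2.3.** *If $f$ is a strictly convex quadratic and the line searches are exact, no index is deflected. The iterates are those of the linear conjugate gradient method, and the minimizer is reached in at most $n$ steps.*

**Proof.** After an exact step, (2.1) is $w$ times the Hestenes–Stiefel direction. Suppose that no index before $k$ is deflected. By the theory of the linear method [9], the gradients $g_0,\dots,g_{k+1}$ are mutually orthogonal, and each of $d_0,\dots,d_k,\bar d_{k+1}$ is a combination of them with nonpositive coefficients. Thus $r_{k+1}^T\bar d_{k+1}\ge0$, and $k$ is not deflected. ■

## 3. Convergence analysis

In this section $n\ge3$, the directions are those of Section 2, and all steps are admissible. We make the same assumptions on $f$ as [1]:

(i) *The level set $S=\{x:f(x)\le f(x_0)\}$ is bounded.*

(ii) *There is $L>0$ such that $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'$ in a neighborhood of $S$.*

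All iterates lie in $S$. Define

$$D=\max_{x\in S}\|x-x_0\|,\qquad F=f(x_0)-\min f,\qquad M=\frac{2(L+v/w)}{1-\sigma},$$

$$p_k=\max\{|g_k^Tu_k|,\,|g_{k+1}^Tu_k|\},\qquad T_k=\frac{M\ell_k}{p_k}.$$

The first assertion of the next lemma is the classical estimate of Wolfe [16] and Zoutendijk [17].

**Lemma 3.1.** *For every $k$,*

$$f(x_k)-f(x_{k+1})\ge\frac{\rho}{M}\,c_k^2\|g_k\|^2, \tag{3.1}$$

$$y_k^Ts_k\ge(1-\sigma)p_k\ell_k,\qquad T_k\ge1. \tag{3.2}$$

*If $M\ell_k\le\|g_{k+1}\|$, then step $k$ is regular.*

**Proof.** By (1.4) and (ii), the steplength in (2.6) satisfies $L\bar\alpha_k\|d_k\|^2\ge(1-\sigma)|g_k^Td_k|$. Substitution in (1.3) gives (3.1).

If $g_{k+1}^Tu_k\ge0$, then $y_k^Tu_k\ge p_k$. Otherwise (1.4) gives $p_k=|g_k^Tu_k|$ and $y_k^Tu_k\ge(1-\sigma)p_k$. Together with $y_k^Tu_k\le L\ell_k$, this proves (3.2).

Finally, (3.2) yields

$$|y_k^Tg_{k+1}|\,|s_k^Tg_{k+1}|\le L\ell_k\|g_{k+1}\|\,p_k\ell_k\le\tfrac12M\ell_k\|g_{k+1}\|\,y_k^Ts_k,$$

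which proves the last assertion. ■

The purpose of the deflection is the following bound on the steps.

**Lemma 3.2.** *For every $N\ge1$,*

$$\sum_{k<N}\ell_k^2\le2D^2+4KD\sum_{k<N}c_k\ell_k . \tag{3.3}$$

**Proof.** Put $\ell_{-1}=0$ and note that $m_0=0$. By (2.5),

$$R_{k+1}^2-R_k^2=\ell_k^2+2m_k\ell_k\ge\ell_k^2-\tfrac12\ell_{k-1}\ell_k-2KDc_k\ell_k .$$

Sum over $k<N$, and use $\sum_{k<N}\ell_{k-1}\ell_k\le\sum_{k<N}\ell_k^2$ and $R_N\le D$. ■

A deflection can make $c_{k+1}$ very small, and we must control this loss. For a regular step $P_ku_k\ne0$, so we may define

$$e_k=\frac{P_ku_k}{\|P_ku_k\|},\qquad b_k=|r_{k+1}^Te_k| .$$

**Lemma 3.3.** *Let step $k$ be regular. Then*

$$b_k\le|m_k|+\ell_k+\sqrt2\,a_kR_{k+1}. \tag{3.4}$$

*If $k$ is not deflected, then*

$$\frac1{c_{k+1}}\le\sqrt2\,T_k,\qquad |m_{k+1}|\le b_k+R_{k+1}c_{k+1}. \tag{3.5}$$

*If $k$ is deflected, then*

$$\frac{\ell_k}{4c_{k+1}}+(K-1)R_{k+1}\le T_kb_k,\qquad |m_{k+1}|=\tfrac14\ell_k+KR_{k+1}c_{k+1}. \tag{3.6}$$

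**Proof.** We have $\|e_k-u_k\|^2=2-2\sqrt{1-a_k^2}\le2a_k^2$ and $r_{k+1}^Tu_k=m_k+\ell_k$. These give (3.4).

Write (2.1) as

$$\bar d_{k+1}=w\|g_{k+1}\|\Big(-\frac{g_{k+1}}{\|g_{k+1}\|}+\tau_ke_k\Big). \tag{3.7}$$

By (2.7), (3.2) and (ii),

$$|\tau_k|\le\frac{|\beta_k|\,\ell_k}{w\|g_{k+1}\|}\le\frac{(L+v/w)\,\ell_k^2}{\frac12(1-\sigma)p_k\ell_k}=T_k .$$

If $k$ is not deflected, then $c_{k+1}=(1+\tau_k^2)^{-1/2}$, and $u_{k+1}$ is $c_{k+1}$ times the vector in parentheses in (3.7). Since $T_k\ge1$ and $c_{k+1}|\tau_k|\le1$, we obtain (3.5).

If $k$ is deflected, then (2.3), (2.4) and (3.7) give

$$\tfrac14\ell_k\|d_{k+1}\|+KwR_{k+1}\|g_{k+1}\|=-r_{k+1}^Td_{k+1}\le-r_{k+1}^T\bar d_{k+1}\le w\|g_{k+1}\|(R_{k+1}+T_kb_k).$$

Dividing by $w\|g_{k+1}\|$ proves the inequality in (3.6). The equality comes from Proposition 2.1. ■

By (3.6), the loss at a deflection is governed by $b_k$, while the new value $|m_{k+1}|$ contains no term $b_k$. The total loss can therefore be bounded by a telescoping sum. This gives the central estimate of the paper.

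**Proposition 3.1.** *Let $I=\{j,\dots,j+N-1\}$ with $N\ge1$. Suppose that the steps $k\in I$ are regular and that $\|g_k\|\ge\varepsilon>0$ for $j\le k\le j+N$. Put*

$$V=\sum_{k\in I}\ell_k^2,\qquad W=\sum_{k\in I}\pi_k\ell_k .$$

*Then*

$$N\le2\ln\frac1{c_j}+\frac{20KMD}{\varepsilon}+\frac{M^2}{\varepsilon^2}\big(225K^2V+384KDW\big). \tag{3.8}$$

**Proof.** Let $J$ be the set of deflected indices in $I$. Define

$$A=\frac{MD}{\varepsilon},\quad \lambda_k=\frac{M\ell_k}{\varepsilon},\quad \Lambda=\sum_{k\in I}\ell_k,\quad H=\sum_{k\in I}R_k\pi_k,\quad B=\sum_{k\in J}b_k .$$

For $k\in I$ we have $\pi_k\le p_k/\varepsilon$, and hence

$$\pi_k\le\pi_kT_k\le\lambda_k . \tag{3.9}$$

*Step 1: a bound for $B$.* Since $R_{k+1}\le R_k+\ell_k$ and $a_k\le\pi_k\le1$, (3.4) gives

$$\sum_{k\in I}b_k\le\sum_{k\in I}|m_k|+\tfrac52\Lambda+\tfrac32H .$$

From $|m_j|\le D$ and the second relations in (3.5) and (3.6),

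$$\sum_{k\in I}|m_k|\le D+\sum_{k\in I\setminus J}b_k+\tfrac14\Lambda+KH .$$

When these inequalities are combined, the terms $b_k$ with $k\notin J$ cancel. As $K\ge2$, we get

$$B\le D+3\Lambda+2KH . \tag{3.10}$$

*Step 2: a bound for $H$.* If $\lambda_k>1/12$, then

$$R_k\pi_k\le12D\pi_k\lambda_k=12A\pi_k\ell_k .$$

If $\lambda_k\le1/12$, then (3.9) gives $R_k\pi_k\le R_{k+1}\pi_k+\ell_k/12$, and there are two cases.

- For $k\notin J$, (3.5) and (3.9) give $\pi_k\le\sqrt2\lambda_kc_{k+1}\le c_{k+1}/8$.
- For $k\in J$, (3.6) and (3.9) give $(K-1)R_{k+1}\pi_k\le\lambda_kb_k\le b_k/12$.

Since $\sum_{k\in I}R_{k+1}c_{k+1}\le H+D$, summation yields

$$H\le12AW+\frac{\Lambda}{12}+\frac{H+D}{8}+\frac{B}{12(K-1)} .$$

By (3.10), $B/(K-1)\le D+3\Lambda+4H$. Therefore $\frac{13}{24}H\le12AW+\frac13\Lambda+\frac5{24}D$, and so

$$H\le24AW+\Lambda+D . \tag{3.11}$$

*Step 3: counting the iterations.* By (3.5), (3.6) and (3.9),

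$$\frac{c_k}{c_{k+1}}\le\frac{\sqrt2M\ell_k}{\varepsilon}\quad(k\in I\setminus J),\qquad \frac{c_k}{c_{k+1}}\le\frac{4Mb_k}{\varepsilon}\quad(k\in J).$$

Apply $1+\ln t\le t$ to each of these ratios and sum. Using $c_{j+N}\le1$, and then (3.10) and (3.11), we find

$$N+\ln c_j\le\frac M\varepsilon\big(\sqrt2\Lambda+4B\big)\le\frac{KM}{\varepsilon}\big(15\Lambda+10D+192AW\big).$$

Finally, $\Lambda\le\sqrt{NV}$ implies

$$\frac{15KM}{\varepsilon}\Lambda\le\frac N2+\frac{225K^2M^2}{2\varepsilon^2}V,$$

and (3.8) follows. ■

**Uniformly convex functions.** The convergence result [1, Theorem 3.1] assumes bounded coefficients and gives no rate. For the present method with modified Wolfe steps we obtain a linear rate without that assumption. For undeflected indices the argument is the classical one of Polak and Ribière [11].

**Theorem 3.1.** *Let $n\ge3$, let (i) and (ii) hold, and let $f$ be uniformly convex, that is, $(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\mu\|x-x'\|^2$ on $R^n$ for some $\mu>0$. Suppose that modified Wolfe steps are used and that the iteration does not terminate. Put $Q=2M/\mu$. Then, for all sufficiently large $k$,*

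$$f(x_{k+2})-\min f\le\Big(1-\frac{\rho}{9Q^3}\Big)\big(f(x_k)-\min f\big). \tag{3.12}$$

*In particular, $x_k$ converges R-linearly to the minimizer.*

**Proof.** By (2.8), $p_k=c_k\|g_k\|$. From $\mu\ell_k^2\le y_k^Ts_k\le2p_k\ell_k$ we get $T_k\le Q$. By (3.1), $p_k\to0$, and hence $\ell_k\to0$. For $k\ge1$ the numbers $R_k$ are bounded away from zero, because $f(x_k)\le f(x_1)<f(x_0)$. Thus $R_{k+1}/R_{k+2}\to1$.

We claim that $\max\{c_{k+1},c_{k+2}\}\ge1/(6Q)$ for large $k$. By (3.5), this holds unless both $k$ and $k+1$ are deflected. It also holds if $\|g_{k+2}\|\le\|g_{k+1}\|/2$. Indeed, in that case $L\ell_{k+1}\ge\|g_{k+1}\|/2$, and so

$$c_{k+1}\ge\frac{M\ell_{k+1}}{Q\|g_{k+1}\|}\ge\frac1Q .$$

In the remaining case $a_{k+1}\le2c_{k+1}$, and (3.4) and (3.6) give

$$(K-1)R_{k+2}\le Qb_{k+1}\le Q\Big(\tfrac14\ell_k+\ell_{k+1}+(KR_{k+1}+3R_{k+2})c_{k+1}\Big).$$

Divide by $R_{k+2}$. Since $(K-1)/(K+3)\ge1/5$, the claim follows for large $k$.

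Now (3.12) follows from (3.1), the monotonicity of $f(x_k)$, and the inequality $\|g_k\|^2\ge2\mu(f(x_k)-\min f)$. ■

**General nonlinear functions.** We can now prove the main result.

**Theorem 3.2.** *Let $n\ge3$ and let (i) and (ii) hold. Use the directions of Section 2, with any $w>0$, $v\ge0$, $K\ge2$ and any choice of the vectors $z_k$. Let the steps be arbitrary admissible steps, for example standard Wolfe steps. Then (1.5) holds at every iteration, (1.6) holds at every iteration at which it is consistent with (1.5), and either $g_k=0$ for some $k$ or*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof.** The assertions about (1.5) and (1.6) are in Proposition 2.1. Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $\sum c_k^2<\infty$ by (3.1). Using $4KDc_k\ell_k\le\frac12\ell_k^2+8K^2D^2c_k^2$ in (3.3), we obtain

$$\sum_{k\ge0}\ell_k^2\le4D^2+16K^2D^2\sum_{k\ge0}c_k^2<\infty .$$

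Hence $\ell_k\to0$. By Lemma 3.1, all steps from some index $j$ onwards are regular, so Proposition 3.1 applies with this $j$ and every $N$. The sum $V$ is bounded independently of $N$. So is $W$, because (3.9) gives $W\le(M/\varepsilon)V$. Thus (3.8) fails for large $N$, a contradiction. ■

If every stationary point in $S$ is a global minimizer, as for convex $f$, the conclusion strengthens to $g_k\to0$. In that case monotonicity gives $f(x_k)\to\min f$, so every limit point of the bounded sequence $x_k$ is stationary.

**Theorem 3.3.** *Let $n\ge3$ and let (i) and (ii) hold. Suppose that the first $N$ steps are modified Wolfe steps and that $\|g_k\|\ge\varepsilon>0$ for $0\le k\le N$. Then (1.5) and (1.6) hold for all $k<N$, and*

$$N\le4000K^4\,\frac{M^2D^2}{\varepsilon^2}\Big(1+\frac{MF}{\rho\varepsilon^2}\Big). \tag{3.13}$$

*If these steps also satisfy (2.9), in particular if they satisfy (1.3), then*

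$$N\le1000K^3\Big(\frac{M^2D^2}{\varepsilon^2}+\frac{M^2DF}{\rho\,\varepsilon^3}\Big). \tag{3.14}$$

**Proof.** Both equations hold because $\bar\Delta_k<0$. We may assume $N\ge1$. Apply Proposition 3.1 with $j=0$, where $c_0=1$, and put $A=MD/\varepsilon$. We have $A\ge1$, since $\varepsilon\le\|g_0\|\le p_0\le M\ell_0\le MD$. Lemma 3.2 gives $V\le2D^2+4KDW$. Therefore

$$N\le20KA+450K^2A^2+(900K^3+384K)A^2\frac WD\le1000K^3A^2\Big(1+\frac WD\Big). \tag{3.15}$$

Under (2.9) we have $W\le F/(\rho\varepsilon)$, and (3.14) follows.

In general, (2.8) gives $\pi_k\le c_k\|g_k\|/\varepsilon$. Hence, by (3.1),

$$Z:=\sum_{k<N}\pi_k^2\le\frac{MF}{\rho\varepsilon^2}.$$

From $\pi_k\ell_k\le\ell_k^2/(8KD)+2KD\pi_k^2$ we get

$$W\le\frac{V}{8KD}+2KDZ\le\frac{D}{4K}+\frac W2+2KDZ .$$

Thus $1+W/D\le4K(1+Z)$, and (3.15) gives (3.13). ■

The constants have not been optimized, and they do not involve $n$. By Proposition 2.2, exact line searches are covered by (3.13), and the steps can always be chosen so that (3.14) applies.

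## 4. The deflected DESCON algorithm

For $n\ge3$ the method can be stated as follows.

**Step 1.** Choose $x_0$, a tolerance $\varepsilon>0$, and the parameters $\rho,\sigma,v,w,K$. Put $d_0=-wg_0$ and $k=0$. If $\|g_0\|<\varepsilon$, stop.

**Step 2.** Find an admissible steplength $\alpha_k$. Compute $x_{k+1}$, $g_{k+1}$, $s_k$ and $y_k$.

**Step 3.** If $\|g_{k+1}\|<\varepsilon$, stop.

**Step 4.** Compute $\bar d_{k+1}$ from (2.1), or by the rules following (2.1) if $\bar\Delta_k=0$.

**Step 5.** If $\Phi_k(\bar d_{k+1})\ge0$, put $d_{k+1}=\bar d_{k+1}$. Otherwise compute $d_{k+1}$ from (2.3) and (2.4).

**Step 6.** Increase $k$ by one and return to Step 2. ■

Under (i) and (ii), the algorithm stops after finitely many iterations by Theorem 3.2. If Step 2 returns steps of the kind described in Proposition 2.2(b), it stops after $O(\varepsilon^{-3})$ iterations, and every direction after $d_0$ satisfies both (1.5) and (1.6). The acceleration step of [1, Section 4] may be used in Step 2, provided it is accepted only when it is admissible.

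Step 5 requires the storage of $x_0$ and $O(n)$ operations, with no evaluation of $f$ or its gradient. One may take $z_k$ with at most three nonzero entries, as a null vector of the $2\times3$ matrix formed from three coordinates of $g_{k+1}$ and $y_k$. After isolating the norm and squaring, the equation for $\gamma_k$ has degree at most two.

If the cosine of the angle between $\bar d_{k+1}$ and $-g_{k+1}$ is at least $1/K$, then $\|\bar d_{k+1}\|\le Kw\|g_{k+1}\|$ and so $\Phi_k(\bar d_{k+1})\ge0$. For large $K$, the DESCON direction is therefore changed only when it is nearly orthogonal to the gradient and also points back towards $x_0$.

## 5. A counterexample and comparisons

The vector $z_k$ need not lie in the span of the gradients computed so far. The next result shows that this freedom is necessary, and that the case $n=2$ must be excluded. The phenomenon and the self-similar construction are due to Powell [13]; see also Dai [3]. We give an explicit instance that meets our hypotheses.

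**Proposition 5.1.** *There are a function $f\in C^\infty(R^2)$, with bounded level sets and Lipschitz gradient, and a point $x_0$ with the following property. Every method that starts along $-g_0$, and produces a descent direction satisfying (1.6) after each modified Wolfe step, admits modified Wolfe steps for which $\|g_k\|\ge1$ for all $k$. If $\rho\le1/231$, these steps also satisfy (1.3).*

*The same holds in every dimension $n>2$ for those methods whose directions satisfy $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$.*

**Proof.** Begin with the following data.

| $k$ | $x_k$ | $g_k$ | $f_k$ |
|---|---|---|---|
| 0 | $(0,\,48)$ | $(-48,\,3)$ | 144 |
| 1 | $(4,\,-112)$ | $(-40,\,-1)$ | 112 |
| 2 | $(70,\,20)$ | $(-10,\,5)$ | 100 |

With $t=5/16$, extend them by

$$x_{k+3}=(71,0)+\operatorname{diag}(-1,t)\,x_k,\qquad g_{k+3}=\operatorname{diag}(-t,1)\,g_k,\qquad f_{k+3}=tf_k .$$

Then $g_3=(15,3)$, and

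$$s_0=(4,-160),\quad s_1=(66,132),\quad s_2=(1,-5),\quad s_3=(-4,-50),$$

$$y_0=(8,-4),\quad y_1=(30,6),\quad y_2=(25,-2).$$

For $k=0,1,2$, the values of $-g_k^Ts_k$ are $672,\ 2772,\ 35$, and those of $f_k-f_{k+1}$ are $32,\ 12,\ 55$. Direct substitution shows that, for these $k$,

$$g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0,\qquad f_k-f_{k+1}\ge-\tfrac1{231}\,g_k^Ts_k>0 . \tag{5.1}$$

Shifting $k$ by three multiplies each quantity in (5.1) by $t$, so (5.1) holds for all $k$.

Write $x_k=(\xi_k,\eta_k)$ and $g_k=(E_k\eta_k,G_k)$. Then $f_k=G_k\eta_k$, and the sequences $\xi_k,E_k,G_k$ repeat after six terms. The values of $\xi_k$ are $0,4,70,71,67,1$. Hence the six rectangles $|\xi-\xi_k|\le\frac14$, $|\eta|\le200$ are disjoint. Using cutoff functions, choose $f\in C^\infty(R^2)$ equal to $\|x\|^2$ outside a ball and equal to

$$q_k(\xi,\eta)=G_k\eta+E_k\eta(\xi-\xi_k)+\tfrac12C(\xi-\xi_k)^2$$

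on the rectangle around $\xi_k$, where $C>0$ is a constant. This function has bounded level sets and a Lipschitz gradient, and $f(x_k)=f_k$, $\nabla f(x_k)=g_k$.

The vectors $s_k$ and $g_k$ are bounded, and the first component of $s_k$ has modulus between $1$ and $66$. For large $C$, therefore, every function $\tau\mapsto q_k(x_k+\tau s_k)$ is strictly convex with minimizer $\bar\tau_k\in(0,1/300]$. The point $x_k+\bar\tau_ks_k$ lies inside the same rectangle as $x_k$. The slope there is zero and the decrease is $\frac12\bar\tau_k|g_k^Ts_k|$, so this point gives a standard Wolfe step. By (5.1), the value $f_{k+1}$ is lower still. Thus $s_k$ is a modified Wolfe step, and it satisfies (1.3) when $\rho\le1/231$.

Now replace $f(\xi,\eta)$ by $f(\xi,\sqrt{640}\,\eta)$ and transform the points accordingly. Function values and inner products between gradients and steps are unchanged. In the new variables $s_0=-g_0/12$, and $\|g_k\|\ge|G_k|\ge1$.

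Suppose that a method has reached $x_k$ and that $d_k$ is a positive multiple of $s_k$, as is true for $k=0$. Let the line search return $x_{k+1}$. Condition (1.6) then reads $y_k^Td_{k+1}=0$, with $y_k\ne0$. In the plane this makes $d_{k+1}$ a multiple of $s_{k+1}$, and descent makes the multiple positive. Induction proves the first assertion.

For $n>2$, add half the sum of the squares of the remaining variables and start them at zero. All gradients, and hence all directions, then remain in the plane. ■

Three comparisons follow.

1) Directions built as linear combinations of earlier gradients, steps and gradient differences lie in the span of the gradients. No two-term or three-term formula of this kind can therefore have the guarantee of Theorem 3.2.

2) Theorem 3.2 of [1] asserts convergence of the untruncated method when the coefficient $\theta_k$ of $-g_{k+1}$ and the product $\|s_k\|\,|y_k^Tg_{k+1}|$ are bounded. In the example, formula (2.12) of [1] gives $\theta_k=w$, and the product is bounded. These hypotheses are thus insufficient, even for the value $\rho=10^{-4}$ used in [1]. The direction itself or the line search has to be changed.

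3) Assumption (i) cannot be omitted from our Theorem 3.2. Diao [5, Theorem 1 and (12)] constructs a smooth function on $R^2$, bounded below and with Lipschitz gradient, on which conjugate descent directions with exact Wolfe steps give $\|g_k\|=1$ and $s_i^Ts_k>0$ for all $i,k$. Extend this function to $R^n$ so that it does not depend on the other variables. Then $r_{k+1}^T\bar d_{k+1}>0$ for all $k$, so no index is deflected and our method follows the same path.

## 6. Conclusions

For functions of at least three variables with a bounded level set and a Lipschitz gradient, global convergence under Wolfe line searches does not require giving up the conjugacy condition. It is enough to correct the DESCON direction within the null space of its two defining equations. With standard Wolfe steps, conjugacy is lost only when no vector satisfies both equations. With modified Wolfe steps it is never lost, and the additional test (2.9) gives an $O(\varepsilon^{-3})$ iteration bound. No rule for the directions gives the same convergence guarantee in two variables.

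Our bounds count iterations, not function evaluations. They are weaker than the $O(\varepsilon^{-2})$ bound available to methods that may abandon conjugacy, and we do not know whether the exponent 3 is the best possible when conjugacy is kept. The algorithm has not been tested numerically.
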